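# Penalty Thresholds for Estimating Individual Eigenvectors Using Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—In this paper, we study the energy function of the feedback neural network (NN) of Mathew and Reddy, which combines a quadratic cost, a norm penalty of weight $\mu$, and a pairwise orthogonality penalty of weight $\alpha$. Their theorem identifies its minimizers when the $M$ smallest eigenvalues $\lambda_1\le\dots\le\lambda_M$ of the given symmetric matrix coincide. We remove this restriction. If $\lambda_1<\lambda_M<2\mu$, the minimizers are exactly the suitably scaled orthogonal eigenvectors of these eigenvalues if and only if $\alpha>2\mu$. The main result permits a different weight for each pair of vectors. It implies that if $2\mu>2\lambda_M-\lambda_1$ and every weight is at least $(M/2+3)\mu$, then every stationary point with positive semidefinite Hessian is a global minimizer and consists of these eigenvectors. For $M\ge6$, the factor $M/2+3$ cannot be replaced by any number below $\lfloor M/2\rfloor$, so it is optimal up to an additive constant. For positive definite matrices, under either sufficient condition, the NN converges to the eigenvectors from almost every initial state.

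## I. INTRODUCTION

Penalty methods estimate several eigenvectors of a matrix at once, with no explicit orthogonalization. They are reliable when the penalized cost has the desired minimizers and no others. In this paper, we ask how large the penalties must be for this to happen.

Let $\mathbf R$ be a real symmetric $N\times N$ matrix with eigenvalues

$$\lambda_1\le\lambda_2\le\dots\le\lambda_N,\tag{1.1}$$

and let $2\le M\le N$. We seek orthogonal eigenvectors for $\lambda_1,\dots,\lambda_M$ by minimizing

$$J(\mathbf W)=\sum_{i=1}^M\mathbf w_i^T\mathbf R\mathbf w_i+\mu\sum_{i=1}^M(\mathbf w_i^T\mathbf w_i-1)^2+\sum_{i<j}\alpha_{ij}(\mathbf w_i^T\mathbf w_j)^2\tag{1.2}$$

over $\mathbf W=[\mathbf w_1,\dots,\mathbf w_M]$, where $\mu>0$ and $\alpha_{ij}=\alpha_{ji}>0$. Mathew and Reddy [1] introduced this function with a common weight $\alpha_{ij}=\alpha$. For positive definite $\mathbf R$ with $\lambda_1=\lambda_M<2\mu$, they proved that all local minimizers are global and consist of orthogonal eigenvectors.

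Several later results treat distinct eigenvalues. The choice $\alpha=2\mu$ gives the trace-penalty function of Wen *et al.* [2], whose minimizers determine the eigenspace but need not consist of eigenvectors. Chen *et al.* [3] proved that three related costs, with unit-norm columns, have no nonglobal local minimizers. Individual eigenvectors are usually obtained by treating the columns unequally. Manton *et al.* [4] and Gao *et al.* [5] gave them distinct target norms, and it is shown in [5] that the resulting cost has no nonglobal local minimizers. Mathew *et al.* [6], Gao *et al.* [7], and Jeong *et al.* [8] used triangular updates. Möller [9] studied symmetric rules derived from a different cost under orthonormality constraints.

Pair-dependent penalties occur in the computation of excited states [10], [11]. Wheeler *et al.* [10] derived a critical penalty for their cost from the Hessian at the desired solution. Such a local calculation does not exclude other minimizers. Our analysis leads to a weighted sum of squared off-diagonal entries, minimized over matrices with a fixed spectrum. The unweighted problem was studied by Chu and Driessel [12], and it is known to have no nonglobal local minimizers (see also Li and Feng [13]). We know of no earlier threshold for the weighted problem.

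In this paper, we prove the following.

1. For a common weight and $\lambda_1<\lambda_M<2\mu$, the minimizers of $J$ are exactly the desired eigenvectors if and only if $\alpha>2\mu$.
2. For arbitrary weights and $2\mu>2\lambda_M-\lambda_1$, the same conclusion holds if $\min\alpha_{ij}\ge(M/2+3)\mu$. No eigenvalue gap and no upper bound on the weights is required.
3. For $M\ge6$ and any $\tau<\lfloor M/2\rfloor$, nonglobal local minimizers can occur although $2\mu>2\lambda_M-\lambda_1$ and $\min\alpha_{ij}\ge\tau\mu$. Growth proportional to $M$ remains necessary even if $\mathbf R$ is required to have simple eigenvalues.

Section II describes the network. Section III contains the analysis, Section IV gives numerical examples, and Section V concludes.

## II. NEURAL NETWORK FORMULATION OF THE PROBLEM

As in [1], the network has $NM$ neurons, whose inputs $\mathbf U$ and outputs $\mathbf W$ obey

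$$\frac{d\mathbf U}{dt}=-\nabla J(\mathbf W),\qquad \mathbf W=f(\mathbf U),\qquad f(u)=\tanh(u/2),\tag{2.1}$$

with $f$ applied entrywise.

Throughout, we assume $2\mu>\lambda_M$. The matrix $\mathbf A=\mathbf I-\mathbf R/(2\mu)$ has eigenvalues $a_i=1-\lambda_i/(2\mu)$, and $a_1\ge\dots\ge a_M>0$. Let $\mathcal W^*$ be the set of matrices whose columns, after some reordering, satisfy

$$\mathbf R\mathbf w_i=\lambda_i\mathbf w_i,\qquad \mathbf w_i^T\mathbf w_j=a_i\delta_{ij},\qquad i,j=1,\dots,M.\tag{2.2}$$

We analyze $J$ on all of $\mathbb R^{N\times M}$. If $\mathbf R$ is positive definite, $\mathcal W^*$ lies in the open hypercube of network outputs.

We write $\circ$ for the entrywise product, $\langle\mathbf X,\mathbf Y\rangle=\mathrm{Trace}(\mathbf X^T\mathbf Y)$, $[\mathbf X,\mathbf Y]=\mathbf{XY}-\mathbf{YX}$, and

$$\Psi_{\mathbf S}(\mathbf X)=\langle\mathbf X,\mathbf S\circ\mathbf X\rangle .$$

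Let $\mathbf C$ and $\mathbf E$ be the $M\times M$ matrices with unit diagonal and

$$C_{ij}=\frac{\alpha_{ij}}{2\mu},\qquad E_{ij}=\frac{2\mu}{\alpha_{ij}},\qquad i\ne j.$$

Put $\mathbf G=\mathbf W^T\mathbf W$ and $\mathbf L=\mathbf C\circ\mathbf G$, so that $\mathbf G=\mathbf E\circ\mathbf L$. Then $J=2\mu F+M\mu$, where

$$F(\mathbf W)=\tfrac12\Psi_{\mathbf C}(\mathbf G)-\langle\mathbf W,\mathbf{AW}\rangle.\tag{2.3}$$

Expansion gives $F(\mathbf W+t\mathbf Z)=F(\mathbf W)+2t\langle\mathbf Z,\mathbf{WL}-\mathbf{AW}\rangle+t^2Q(\mathbf Z)+O(t^3)$, with

$$Q(\mathbf Z)=\langle\mathbf Z,\mathbf{ZL}-\mathbf{AZ}\rangle+\tfrac12\Psi_{\mathbf C}(\mathbf W^T\mathbf Z+\mathbf Z^T\mathbf W).\tag{2.4}$$

Thus, $\mathbf W$ is stationary if and only if

$$\mathbf{AW}=\mathbf{WL}.\tag{2.5}$$

We call it *second-order stationary* if, in addition, $Q(\mathbf Z)\ge0$ for all $\mathbf Z$. Every local minimizer has this property.

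## III. ANALYSIS OF THE APPROACH

We first identify the minimizers of $J$ and then show that the condition on the weights is nearly optimal. The dynamics are treated last.

We use two facts from [14]. The first is Schur's theorem that the entrywise product of positive semidefinite matrices is positive semidefinite. The second is that the inner product of two symmetric matrices is at most that of their decreasingly ordered eigenvalue vectors. If $\gamma_1\ge\dots\ge\gamma_M$ are the eigenvalues of $\mathbf G$, the latter gives

$$\langle\mathbf W,\mathbf{AW}\rangle=\langle\mathbf A,\mathbf{WW}^T\rangle\le\sum_{i=1}^Ma_i\gamma_i.\tag{3.1}$$

### A. Correspondence Between the Minimizers of $J$ and the Eigenvectors of $\mathbf R$

*Theorem 3.1:* The set of global minimizers of $J$ is $\mathcal W^*$ if $\alpha_{ij}>2\mu$ for all $i\ne j$. When $\lambda_1<\lambda_M$, this condition is also necessary.

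*Proof:* If part: By (2.3) and (3.1),

$$2F(\mathbf W)\ge-\sum_{i=1}^Ma_i^2+\sum_{i=1}^M(\gamma_i-a_i)^2+\sum_{i\ne j}(C_{ij}-1)G_{ij}^2.$$

The value $-\sum_{i\le M} a_i^2$ is attained on $\mathcal W^*$. Hence, at any global minimizer, $\mathbf G$ is diagonal with entries $a_1,\dots,a_M$ in some order. Then (2.5) gives (2.2).

Only if part: Suppose $\alpha_{pq}\le2\mu$. Take $\mathbf W\in\mathcal W^*$ with columns $p$ and $q$ belonging to $\lambda_1$ and $\lambda_M$, and replace these columns by $(\mathbf w_p\pm\mathbf w_q)/\sqrt2$. This preserves $\mathbf{WW}^T$ and makes $G_{pq}=(a_1-a_M)/2\ne0$. The new matrix is outside $\mathcal W^*$, yet $F$ has changed by $(C_{pq}-1)G_{pq}^2\le0$. ∎

*Theorem 3.2:* At a second-order stationary point, for any positive weights:

- i) $\mathbf L$ commutes with $\mathbf G$.
- ii) The range of $\mathbf W$ is invariant under $\mathbf A$, and every eigenvalue of $\mathbf L$ is at least as large as every eigenvalue of $\mathbf A$ on the orthogonal complement of this range.
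- iii) $\mathbf L\succeq a_M\mathbf I$, and $L_{kk}\le a_1$ for all $k$.

*Proof:* By (2.5), the range is invariant and $\mathbf{GL}=\mathbf W^T\mathbf{AW}$ is symmetric, which gives i). Let $\mathbf{Lv}=\ell\mathbf v$ with $\|\mathbf v\|=1$. If $\mathbf z$ is a unit vector with $\mathbf W^T\mathbf z=\mathbf 0$ and $\mathbf{Az}=a\mathbf z$, then $Q(\mathbf{zv}^T)=\ell-a$. This proves ii).

Suppose $\ell<a_M$. By ii), the range of $\mathbf W$ contains the span of all eigenvectors of $\mathbf A$ with eigenvalue at least $a_M$. That span has dimension at least $M$, so it equals the range and $\mathbf W$ has rank $M$. But then $\mathbf{Wv}$ is an eigenvector in this span with eigenvalue $\ell$, a contradiction.

Finally, $L_{kk}=G_{kk}$ and

$$a_1G_{kk}\ge\mathbf w_k^T\mathbf A\mathbf w_k=\sum_jC_{kj}G_{kj}^2\ge G_{kk}^2.\qquad∎$$

*Remark:* If $\lambda_1=\lambda_M$, then iii) forces $\mathbf L=a_M\mathbf I$, and hence $\mathbf W\in\mathcal W^*$. This recovers the theorem of [1].

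For distinct eigenvalues we must also vary the eigenvectors of $\mathbf L$. Let $\mathbf S$ and $\mathbf L$ be any symmetric matrices and let $\boldsymbol\Omega$ be skew-symmetric. Put $\mathbf L(t)=e^{t\boldsymbol\Omega}\mathbf Le^{-t\boldsymbol\Omega}$ and $\mathbf X=[\boldsymbol\Omega,\mathbf L]$. Then

$$\Psi_{\mathbf S}(\mathbf L(t))=\Psi_{\mathbf S}(\mathbf L)+2t\langle\mathbf S\circ\mathbf L,\mathbf X\rangle-t^2q_{\mathbf S}(\boldsymbol\Omega)+O(t^3),\tag{3.2}$$

where

$$q_{\mathbf S}(\boldsymbol\Omega)=\langle[\boldsymbol\Omega,\mathbf S\circ\mathbf L],\mathbf X\rangle-\Psi_{\mathbf S}(\mathbf X).\tag{3.3}$$

The linear term in (3.2) vanishes for all $\boldsymbol\Omega$ exactly when $\mathbf S\circ\mathbf L$ commutes with $\mathbf L$. The form $q_{\mathbf S}$ is linear in $\mathbf S$ and is zero for the all-ones matrix. Define

$$b_{ij}=1-E_{ij}=1-\frac{2\mu}{\alpha_{ij}},\qquad b_-=\min_{i\ne j}b_{ij},\qquad b_+=\max_{i\ne j}b_{ij}.$$

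*Theorem 3.3:* Suppose

$$b_->0\qquad\text{and}\qquad\frac{b_+}{b_-}<1+\frac4{M+2}.\tag{3.4}$$

If a symmetric matrix $\mathbf L$ commutes with $\mathbf E\circ\mathbf L$, and $q_{\mathbf E}(\boldsymbol\Omega)\ge0$ for all skew-symmetric $\boldsymbol\Omega$, then $\mathbf L$ is diagonal.

*Proof:* Replacing each $E_{ij}$ by $1-(1-E_{ij})/b_+$ preserves the unit diagonal and the commutation, and divides $q_{\mathbf E}$ by $b_+$. We may therefore assume

$$0\le E_{ij}\le\varepsilon\quad(i\ne j),\qquad \varepsilon=1-\frac{b_-}{b_+}<\frac4{M+6}.$$

Put $\mathbf B=\mathbf E\circ\mathbf L$ and $\mathbf H=\mathbf L-\mathbf B$. The matrices $\mathbf L$, $\mathbf B$, $\mathbf H$ commute, and $\mathbf H$ has zero diagonal.

Suppose $\mathbf L$ is not diagonal, so that $\mathbf H\ne\mathbf 0$. Let column $k$ of $\mathbf H$ have the largest norm, $\rho>0$, and let $\mathbf e$ be the $k$th coordinate vector. Subtracting $L_{kk}\mathbf I$ from $\mathbf L$ and $\mathbf B$ changes neither $\mathbf H$ nor $q_{\mathbf E}$, so we may take $L_{kk}=0$. The vectors

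$$\mathbf x=\mathbf{Le},\qquad\mathbf z=\mathbf{Be},\qquad\mathbf y=\mathbf{He}=\mathbf x-\mathbf z$$

are then orthogonal to $\mathbf e$. Since $z_j=E_{jk}x_j$,

$$\|\mathbf z\|\le\varepsilon\|\mathbf x\|,\qquad\mathbf x^T\mathbf y\ge(1-\varepsilon)\|\mathbf x\|^2.\tag{3.5}$$

Choose $\boldsymbol\Omega=\mathbf{ey}^T-\mathbf{ye}^T$. Write $\mathbf{Ly}=(\mathbf x^T\mathbf y)\mathbf e+\mathbf p$ and $\mathbf{By}=(\mathbf z^T\mathbf y)\mathbf e+\mathbf r$, where $\mathbf p$ and $\mathbf r$ are orthogonal to $\mathbf e$. Then

$$\begin{aligned}\mathbf X&=2(\mathbf x^T\mathbf y)\mathbf{ee}^T+(\mathbf{ep}^T+\mathbf{pe}^T)-(\mathbf{xy}^T+\mathbf{yx}^T),\\ [\boldsymbol\Omega,\mathbf B]&=2(\mathbf z^T\mathbf y)\mathbf{ee}^T+(\mathbf{er}^T+\mathbf{re}^T)-(\mathbf{zy}^T+\mathbf{yz}^T).\end{aligned}$$

In each line, the three terms occupy disjoint sets of entries. By commutation, $\mathbf{Ly}=\mathbf{Hx}$ and $\mathbf{By}=\mathbf{Hz}$. Hence $\mathbf p^T\mathbf r=\mathbf z^T\mathbf H^2\mathbf x-(\mathbf x^T\mathbf y)(\mathbf z^T\mathbf y)$, and

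$$\tfrac12\langle[\boldsymbol\Omega,\mathbf B],\mathbf X\rangle=\mathbf z^T\mathbf H^2\mathbf x+\rho^2\mathbf z^T\mathbf x+2(\mathbf x^T\mathbf y)(\mathbf z^T\mathbf y).\tag{3.6}$$

To bound $\Psi_{\mathbf E}(\mathbf X)$ from below, keep only row and column $k$, and use $p_j^2\ge2sp_jx_j-s^2x_j^2$, where $s$ is any real number. This gives

$$\tfrac12\Psi_{\mathbf E}(\mathbf X)\ge2(\mathbf x^T\mathbf y)^2+2s\,\mathbf z^T\mathbf{Hx}-s^2\mathbf z^T\mathbf x.\tag{3.7}$$

Subtracting (3.7) from (3.6), and using $(\mathbf x-\mathbf z)^T\mathbf y=\rho^2$, we obtain

$$\tfrac12q_{\mathbf E}(\boldsymbol\Omega)\le\mathbf z^T(\mathbf H-s\mathbf I)^2\mathbf x+\rho^2\mathbf z^T\mathbf x-2\rho^2\mathbf x^T\mathbf y.\tag{3.8}$$

Let $s$ be the midpoint of the extreme eigenvalues $\eta_+$ and $\eta_-$ of $\mathbf H$. By the choice of $k$,

$$\|\mathbf H-s\mathbf I\|_2^2=\frac{(\eta_+-\eta_-)^2}4\le\frac{\eta_+^2+\eta_-^2}2\le\frac{\|\mathbf H\|_F^2}2\le\frac{M\rho^2}2.$$

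Substituting this and (3.5) in (3.8) gives

$$\tfrac12q_{\mathbf E}(\boldsymbol\Omega)\le\rho^2\|\mathbf x\|^2\left[\frac{\varepsilon(M+6)}2-2\right]<0,$$

contrary to the hypothesis. ∎

We can now prove the main result. Put

$$\theta=\max\left\{0,\ \tfrac M2(b_+-b_-)-b_+\right\}.$$

Under (3.4), $\theta\le\max\{0,(M-6)/(M+6)\}<1$. For equal weights above $2\mu$, we have $\theta=0$.

*Theorem 3.4:* Suppose the weights satisfy (3.4) and

$$2\mu>\lambda_M+\theta(\lambda_M-\lambda_1).\tag{3.9}$$

Then $\mathbf W$ is a second-order stationary point of $J$ if and only if $\mathbf W\in\mathcal W^*$. In particular, every local minimizer is global.

*Proof:* If part: Since $b_->0$, this follows from Theorem 3.1.

Only if part: We first show that $\mathbf G$ is nonsingular. For a unit vector $\mathbf x$, let $x_+$ and $x_-$ be the sums of the magnitudes of its positive and negative entries. Then $4x_+x_-\le(x_++x_-)^2\le M$, and so

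$$\begin{aligned}\mathbf x^T\mathbf{Ex}&=(x_+-x_-)^2-\sum_{i\ne j}b_{ij}x_ix_j\\&\ge(x_+-x_-)^2-b_+(x_+^2+x_-^2-1)+2b_-x_+x_-\\&=(1-b_+)(x_+-x_-)^2+b_+-2(b_+-b_-)x_+x_-\ \ge\ -\theta.\end{aligned}$$

By Schur's theorem and Theorem 3.2 iii), $(\mathbf E+\theta\mathbf I)\circ(\mathbf L-a_M\mathbf I)\succeq\mathbf 0$. With $L_{kk}\le a_1$ and (3.9), this gives

$$\mathbf G\succeq[a_M-\theta(a_1-a_M)]\,\mathbf I\succ\mathbf 0.$$

The matrix $\mathbf V=\mathbf{WG}^{-1/2}$ has orthonormal columns, and $\mathbf V^T\mathbf{AV}=\mathbf L$ by (2.5) and Theorem 3.2 i). For skew-symmetric $\boldsymbol\Omega$ and small $t$, consider the smooth curve

$$\mathbf W(t)=\mathbf Ve^{-t\boldsymbol\Omega}\,(\mathbf E\circ\mathbf L(t))^{1/2}$$

through $\mathbf W$. Its Gram matrix is $\mathbf E\circ\mathbf L(t)$, and $\langle\mathbf W(t),\mathbf{AW}(t)\rangle=\Psi_{\mathbf E}(\mathbf L(t))$. Therefore

$$F(\mathbf W(t))=-\tfrac12\Psi_{\mathbf E}(\mathbf L(t)).\tag{3.10}$$

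As $\mathbf W$ is stationary, comparison of the coefficients of $t^2$ gives $q_{\mathbf E}(\boldsymbol\Omega)=2Q(\mathbf W'(0))\ge0$. By Theorem 3.3, $\mathbf L$ is diagonal, and hence $\mathbf G=\mathbf L$.

By (2.5), the columns of $\mathbf W$ are orthogonal eigenvectors of $\mathbf A$, with squared norms equal to their eigenvalues. By Theorem 3.2 ii), these are the $M$ largest eigenvalues. Thus $\mathbf W\in\mathcal W^*$. ∎

Two special cases give the first two results stated in Section I.

*Corollary 3.1:* Let $\alpha_{ij}=\alpha$ and $\lambda_1<\lambda_M<2\mu$. The set of local minimizers of $J$ is $\mathcal W^*$ if and only if $\alpha>2\mu$. In that case, there are no other second-order stationary points.

For necessity, note that $J$ is coercive and is constant on $\mathcal W^*$, and apply Theorem 3.1.

*Corollary 3.2:* Let $2\mu>2\lambda_M-\lambda_1$, which holds, for example, if $\mathbf R\succ\mathbf 0$ and $\mu\ge\lambda_M$. If

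$$\alpha_{ij}\ge\left(\frac M2+3\right)\mu\qquad\text{for all }i\ne j,\tag{3.11}$$

then the second-order stationary points, the local minimizers, and the global minimizers of $J$ all coincide with $\mathcal W^*$.

Indeed, (3.11) gives $b_-\ge(M+2)/(M+6)$, while $b_+<1$.

### B. Necessity of the Condition on the Weights

By the *orbit* of a symmetric matrix we mean the set of matrices orthogonally similar to it. The next lemma reverses the reduction (3.10). Both directions are related to Toland's duality for differences of convex functions [15], but we need no result from that theory.

*Lemma 3.1:* Let all $\alpha_{ij}>2\mu$, and let a nondiagonal symmetric matrix $\mathbf K$ be a local maximizer of $\Psi_{\mathbf E}$ on its orbit. Then, for every $N\ge M$, there is a matrix $\mathbf R$ with $\mathbf 0\prec\mathbf R\prec\mu\mathbf I$ for which $J$ has a nonglobal local minimizer. If $\mathbf K$ is a strict local maximizer, such a minimizer exists for all nearby $\mathbf R$ and weights as well.

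*Proof:* Put $\mathbf L_0=\frac34\mathbf I+\delta\mathbf K$ and $\mathbf G_0=\mathbf E\circ\mathbf L_0$, with $\delta>0$ so small that both have their eigenvalues in $(\frac12,1)$. The trace is constant on an orbit, so $\mathbf L_0$ is a local maximizer on its own orbit, and a strict one if $\mathbf K$ is. Let $a_1\ge\dots\ge a_M$ be its eigenvalues, and take

$$\mathbf A=\mathrm{bdiag}[\mathbf L_0,a_M\mathbf I_{N-M}],\qquad\mathbf R=2\mu(\mathbf I-\mathbf A),\qquad\mathbf W_0=\begin{bmatrix}\mathbf G_0^{1/2}\\\mathbf 0\end{bmatrix}.$$

Then $\mathbf 0\prec\mathbf R\prec\mu\mathbf I$ and $F(\mathbf W_0)=-\frac12\Psi_{\mathbf E}(\mathbf L_0)$.

By (3.2), $\mathbf L_0$ and $\mathbf G_0$ commute. Let $\mathbf v$ and $\mathbf v'$ be orthonormal common eigenvectors, with eigenvalues $\ell\ne\ell'$ for $\mathbf L_0$ and $\gamma,\gamma'$ for $\mathbf G_0$. The inequality $q_{\mathbf E}(\mathbf v\mathbf v'^T-\mathbf v'\mathbf v^T)\ge0$ reads

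$$2(\ell-\ell')(\gamma-\gamma')\ge\Psi_{\mathbf E}(\mathbf X)>0.$$

Thus $\mathbf L_0$ is a nondecreasing function of $\mathbf G_0$.

For any $\mathbf W$, choose an eigendecomposition $\mathbf G=\sum\gamma_i\mathbf v_i\mathbf v_i^T$ in decreasing order, and set $\tilde{\mathbf L}=\sum a_i\mathbf v_i\mathbf v_i^T$. This matrix lies in the orbit of $\mathbf L_0$. As $\mathbf G\to\mathbf G_0$, every limit of the chosen bases is an ordered eigenbasis of $\mathbf G_0$, so $\tilde{\mathbf L}\to\mathbf L_0$. By (3.1) and completion of squares,

$$F(\mathbf W)\ge\tfrac12\Psi_{\mathbf C}(\mathbf G-\mathbf E\circ\tilde{\mathbf L})-\tfrac12\Psi_{\mathbf E}(\tilde{\mathbf L})\ge F(\mathbf W_0)\tag{3.12}$$

whenever $\|\mathbf G-\mathbf G_0\|_F\le r$, for some $r>0$. Take $r$ so small that this ball contains no diagonal matrix. Then $\mathbf W_0$ is a local minimizer, and it is not global by Theorem 3.1.

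In the strict case, for small $r$, equality throughout (3.12) forces $\tilde{\mathbf L}=\mathbf L_0$ and $\mathbf G=\mathbf G_0$. Hence $F>F(\mathbf W_0)$ on the compact set of $\mathbf W$ with $\|\mathbf G-\mathbf G_0\|_F=r$. This inequality survives small changes of $\mathbf R$ and the weights. The minimum over $\|\mathbf G-\mathbf G_0\|_F\le r$ is then attained at an interior point, which is again a nonglobal local minimizer. ∎

*Theorem 3.5:* Let $N\ge M\ge6$ and $m=\lfloor M/2\rfloor$. Split the indices into two groups, of sizes $m$ and $M-m$. Let $b_{ij}=b_+$ within each group and $b_{ij}=b_-$ between the groups, where $0<b_-<b_+<1$ and

$$\frac{b_+}{b_-}>1+\frac4{2m-4}.\tag{3.13}$$

Then $J$ has a nonglobal local minimizer for some $\mathbf R$ with $\mathbf 0\prec\mathbf R\prec\mu\mathbf I$.

*Proof:* Let $\mathbf x_0$ and $\mathbf y_0$ be the normalized indicator vectors of the groups, and put $\mathbf K=\mathbf x_0\mathbf y_0^T+\mathbf y_0\mathbf x_0^T$. Nearby points of its orbit have the form $\mathbf K'=\mathbf{xy}^T+\mathbf{yx}^T$, where $(\mathbf x,\mathbf y)$ is an orthonormal pair near $(\mathbf x_0,\mathbf y_0)$. Let $\mathbf K_1'$ and $\mathbf K_2'$ be the diagonal blocks of $\mathbf K'$. Since $\|\mathbf K'\|_F^2=2$,

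$$\Psi_{\mathbf E}(\mathbf K)-\Psi_{\mathbf E}(\mathbf K')=\sum_{r=1}^2\left[(b_+-b_-)\|\mathbf K_r'\|_F^2-b_+\|\mathrm{diag}\,\mathbf K_r'\|^2\right].$$

Let $\mathbf x_1$ and $\mathbf y_1$ be the restrictions of $\mathbf x$ and $\mathbf y$ to the first group. Then

$$\|\mathbf K_1'\|_F^2\ge2\|\mathbf x_1\|^2\|\mathbf y_1\|^2,\qquad\|\mathrm{diag}\,\mathbf K_1'\|^2\le4\|\mathbf x_1\|_\infty^2\|\mathbf y_1\|^2.$$

The first summand is therefore at least $2\|\mathbf y_1\|^2$ times

$$(b_+-b_-)\|\mathbf x_1\|^2-2b_+\|\mathbf x_1\|_\infty^2.$$

At $\mathbf x=\mathbf x_0$, this factor equals $b_+-b_--2b_+/m$, which is positive by (3.13). It remains positive nearby. The second summand is treated in the same way, with $\mathbf x$ and $\mathbf y$ exchanged, since $M-m\ge m$. Thus $\mathbf K$ is a local maximizer, and Lemma 3.1 applies. ∎

*Corollary 3.3:* For $M\ge6$, the factor $M/2+3$ in (3.11) cannot be replaced by any $\tau<\lfloor M/2\rfloor$.

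To see this, we may assume $\tau>2$. Take $b_-=1-2/\tau$ and $b_+$ close to $1$.

The matrix $\mathbf R$ constructed above has a repeated eigenvalue. The next theorem shows that linear growth is needed without this degeneracy.

*Theorem 3.6:* There is an absolute constant $c>0$ with the following property. For all sufficiently large $M$, all $N\ge M$, and all $\mu>0$, there is a nonempty open set of matrices $\mathbf R$ and weights, with $\mathbf 0\prec\mathbf R\prec\mu\mathbf I$ and $\min\alpha_{ij}>cM\mu$, on which $J$ has a nonglobal local minimizer.

*Proof:* We construct a strict local maximizer for Lemma 3.1. Let $M\ge10$, read indices modulo $M$, and put $t_j=2\pi j/M$. Let $\boldsymbol\phi_n$ have entries $e^{\mathrm int_j}/\sqrt M$. Take the real circulant matrix

$$\mathbf K=\sum_nk_n\boldsymbol\phi_n\boldsymbol\phi_n^H,\qquad k_0=2,\quad k_{\pm1}=-1,\quad k_n=0\ \text{otherwise}.$$

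To a real even function $s(t)=\sum_n\hat s(n)e^{\mathrm int}$ on the grid, associate the matrix $S_{ij}=s(t_i-t_j)$. Then $\mathbf S\circ\mathbf K$ is circulant and commutes with $\mathbf K$. We use the functions

$$s_1(t)=2-2\cos t,\qquad s_2(t)=2-2\cos2t,\qquad s_3(t)=s_1(t)^{-2}\ \ (t\ne0),\quad s_3(0)=0,$$

with matrices $\mathbf S_1,\mathbf S_2,\mathbf S_3$.

Write $\boldsymbol\Omega=\sum_{p,n}\omega_{p,n}\boldsymbol\phi_n\boldsymbol\phi_{n+p}^H$ and $d_{p,n}=k_{n+p}-k_n$. The corresponding coefficients of $[\boldsymbol\Omega,\mathbf K]$ are $d_{p,n}\omega_{p,n}$. Entrywise multiplication by $\mathbf S$ convolves coefficients with $\hat s$ in the index $n$. Hence (3.3), evaluated at $\mathbf K$, becomes

$$q_{\mathbf S}(\boldsymbol\Omega)=\frac12\sum_p\sum_{n,n'}\hat s(n-n')\,d_{p,n}d_{p,n'}\,|\omega_{p,n}-\omega_{p,n'}|^2.\tag{3.14}$$

The term $p=0$ vanishes, and the terms $p$ and $-p$ are equal because $\boldsymbol\Omega$ is real.

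Fix $1\le p\le M/2$ and drop this subscript. The $p$th term is a Hermitian form in the variables $\omega_n$ with $d_n\ne0$, and skew-symmetry imposes $\omega_{-p-n}=-\omega_n$. Denote it by $q_0,q_1,q_2,q_3$ for $\mathbf S=\mathbf I,\mathbf S_1,\mathbf S_2,\mathbf S_3$, respectively. The sequence $d_n$ vanishes outside $-p-1\le n\le1$, where its values are as follows.

| $p$ | $d_{-p-1},\dots,d_1$ |
|---|---|
| $1$ | $-1,\ 3,\ -3,\ 1$ |
| $2$ | $-1,\ 2,\ 0,\ -2,\ 1$ |
| $3$ | $-1,\ 2,\ -1,\ 1,\ -2,\ 1$ |
| $\ge4$ | $-1,\ 2,\ -1$, then $p-3$ zeros, then $1,\ -2,\ 1$ |

Adjacent nonzero entries have opposite signs, and $\hat s_1(\pm1)=-1$. Thus $q_1\ge0$, with equality exactly when $\omega$ is constant on each run of nonzero entries. For $p=1,3$ there is one run, so the skew-symmetry constraint makes $q_1$ positive definite. For the other values of $p$, its kernel is spanned by the vector $\omega^\circ$ that equals $1$ on the first run and $-1$ on the second.

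From (3.14), $q_2(\omega^\circ)=16$ for $p=2$ and $q_2(\omega^\circ)=4$ for $p=4$. Since $\sum d_n=0$, we also have

$$Mq_0=-\Big|\sum_nd_n\omega_n\Big|^2.$$

For $p\ge5$, the runs are at cyclic distance at least three, and $d_n$ sums to zero on each. Then $q_1$, $q_2$, and $Mq_0$ depend only on differences within a run. In each of the five cases $p=1,2,3,4$ and $p\ge5$, these three forms are fixed, independently of $M$.

If one form is positive semidefinite and another is positive definite on its kernel, adding a small positive multiple of the second to the first gives a positive definite form. It follows that there are absolute constants $\beta>0$ (small) and $\sigma>0$ (large) such that

$$Mq_0+\sigma(q_1+\beta q_2)$$

is positive definite for $p\le4$, and is positive semidefinite with kernel spanned by $\omega^\circ$ for $p\ge5$.

For $p\ge5$, using $\hat s_1(n)=k_n$, we get

$$q_3(\omega^\circ)=-4\sum_{n,n'}\hat s_3(n-n'-p)k_nk_{n'}=-4\,\widehat{s_3s_1^2}(p)=\frac4M,$$

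because $s_3s_1^2$ equals $1$ at every grid point except $0$, where it vanishes. Consequently, for small $\zeta>0$, the matrix

$$\mathbf E=\mathbf I+\frac\sigma M(\mathbf S_1+\beta\mathbf S_2)+\zeta\mathbf S_3$$

satisfies $q_{\mathbf E}(\boldsymbol\Omega)>0$ whenever $[\boldsymbol\Omega,\mathbf K]\ne\mathbf 0$. Thus $\mathbf K$ is a strict local maximizer of $\Psi_{\mathbf E}$ on its orbit.

The matrix $\mathbf E$ has unit diagonal. For small $\zeta$, its other entries lie in $(0,\sigma'/M)$, where $\sigma'=4\sigma(1+\beta)+1$. For $M>\sigma'$, apply Lemma 3.1 to the weights $\alpha_{ij}=2\mu/E_{ij}$, and take $c=2/\sigma'$. ∎

### C. Discussion

For $\lambda_1<\lambda_M$, the results separate two thresholds. Weights above $2\mu$ are exactly what is needed to make the global minimizers correct. If the weights are equal, this also excludes all other local minimizers. If they are arbitrary and $M\ge6$, the factor needed to exclude such minimizers for every $\mathbf 0\prec\mathbf R\prec\mu\mathbf I$ lies between $\lfloor M/2\rfloor$ and $M/2+3$. Likewise, by (3.4) and (3.13), the critical ratio $b_+/b_-$ is $1+4/M+O(M^{-2})$.

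We have not determined the exact factor within this interval. Nor do we know whether the term containing $\theta$ in (3.9) can be dropped.

The parameters can be chosen without knowing the spectrum. If $\mathbf R\succ\mathbf 0$, then $\lambda_M\le\mathrm{Trace}(\mathbf R)/(N-M+1)$, so any $\mu$ at least this large is admissible. The eigenvalues can be read from the column norms, since $\mathbf w_i$ belongs to the eigenvalue $2\mu(1-\|\mathbf w_i\|^2)$.

### D. Generalization

Theorems 3.1–3.4 make no definiteness assumption. They therefore apply to indefinite matrices and, through $-\mathbf R$, to the largest eigenvalues.

They also hold for complex Hermitian $\mathbf R$, with penalties $|\mathbf w_i^H\mathbf w_j|^2$. In the proofs, use conjugate transposes, skew-Hermitian $\boldsymbol\Omega$, and real parts of inner products. Equations (3.6)–(3.8) keep their form, because each scalar in them is a diagonal entry of a product of commuting Hermitian matrices and is therefore real.

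### E. Bounds on the Integration Time-Step

With time-step $h$, the Euler discretization of (2.1) is

$$\mathbf U_{n+1}=\mathbf U_n-h\nabla J(\mathbf W_n),\qquad\mathbf W_n=f(\mathbf U_n).\tag{3.15}$$

Suppose all $\alpha_{ij}>2\mu$. On the closed hypercube, $\|\mathbf G\|_F\le\|\mathbf W\|_F^2\le NM$. The Hessian form of $J$ is $4\mu Q$, so by (2.4) its norm there is at most

$$\chi=2\|\mathbf R-2\mu\mathbf I\|_2+6NM\max\alpha_{ij}.$$

We use two published results.

- a) For a real analytic function $\varphi$, every bounded trajectory of the negative gradient flow converges to a stationary point. A bounded sequence also converges if $\varphi(x_n)-\varphi(x_{n+1})\ge\kappa\|\nabla\varphi(x_n)\|\,\|x_{n+1}-x_n\|$ for a fixed $\kappa>0$, and $\varphi(x_{n+1})=\varphi(x_n)$ implies $x_{n+1}=x_n$ [16].
- b) For a $C^1$ map with everywhere nonsingular Jacobian, the initial points whose iterates converge to a fixed point having a Jacobian eigenvalue of modulus greater than one form a null set [17].

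The change of variables below is an instance of the reparameterization used in the analysis of mirror flows; see, e.g., [18].

*Theorem 3.7:* Let $\mathbf R\succ\mathbf 0$, and assume (3.4) and (3.9). For almost every initial input, the output of (2.1) converges to a point of $\mathcal W^*$. The same holds for (3.15) with any fixed $0<h<2/\chi$.

*Proof:* Put $\boldsymbol\Theta=\arcsin\mathbf W$ entrywise and $\varphi(\boldsymbol\Theta)=J(\sin\boldsymbol\Theta)$. Since $f'=(1-f^2)/2$, equation (2.1) becomes $d\boldsymbol\Theta/dt=-\frac12\nabla\varphi$. By a), the flow converges.

For (3.15), put $\mathbf D_n=\nabla J(\mathbf W_n)$. By the mean value theorem, $\mathbf W_{n+1}-\mathbf W_n=-h\boldsymbol\Gamma_n\circ\mathbf D_n$, where the entries of $\boldsymbol\Gamma_n$ are intermediate values of $f'$ and lie in $(0,\frac12]$. With $\nu_n=\langle\mathbf D_n,\boldsymbol\Gamma_n\circ\mathbf D_n\rangle$, this gives

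$$J(\mathbf W_n)-J(\mathbf W_{n+1})\ge h(1-h\chi/4)\nu_n\ge h\nu_n/2.$$

The increments of $\mathbf U_n$ are bounded and $|f''|\le f'$, so $f'$ varies by a bounded factor during one step. Entrywise, $\cos\boldsymbol\Theta=\sqrt{2f'}$ and $d\boldsymbol\Theta/d\mathbf U=\sqrt{f'/2}$. Hence $\|\nabla\varphi(\boldsymbol\Theta_n)\|$ and $\|\boldsymbol\Theta_{n+1}-\boldsymbol\Theta_n\|$ are both at most a constant times $\sqrt{\nu_n}$. By a), the iterates converge, and $\nabla\varphi$ vanishes at the limit because $\nu_n\to0$.

In either case, at the limit $\mathbf W$, each entry of $\mathbf D=\nabla J(\mathbf W)$ vanishes unless the corresponding output is $\pm1$. Suppose column $k$ contains such an output. Then $G_{kk}\ge1$, and

$$\sum_jW_{jk}D_{jk}=2\mathbf w_k^T\mathbf R\mathbf w_k+4\mu(G_{kk}-1)G_{kk}+2\sum_{i\ne k}\alpha_{ik}G_{ik}^2>0.$$

Thus $W_{jk}D_{jk}>0$ for some $j$, and necessarily $W_{jk}=\pm1$. The input of this neuron must tend to infinity with the sign of $W_{jk}$. But its derivative, or increment, eventually has the opposite sign. This contradiction shows that the limit lies in the open hypercube and is stationary for $J$.

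Let $\mathcal H$ be the Hessian of $J$, and let $\mathcal D$ be the diagonal matrix of the values of $f'$. The Jacobian of (3.15) is $\mathbf I-h\mathcal{HD}$, which is always nonsingular because $h\chi/2<1$. The time-one map of (2.1) is a diffeomorphism, with Jacobian $e^{-\mathcal{HD}}$ at an equilibrium.

At a stationary point outside $\mathcal W^*$, Theorem 3.4 shows that $\mathcal H$ has a negative eigenvalue. So does $\mathcal{HD}$, which is similar to $\mathcal D^{1/2}\mathcal H\mathcal D^{1/2}$. Both Jacobians then have an eigenvalue greater than one, and b) completes the proof. ∎

*Remark:* The approximate analysis in [1] suggests a bound on $h$ that depends only on $\mathbf R$. Some dependence on the weights is unavoidable. As $\alpha_{ij}$ grows, the points of $\mathcal W^*$ stay fixed while the largest Hessian eigenvalue there grows without bound. Any fixed $h$ therefore eventually makes them unstable.

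## IV. NUMERICAL EXAMPLES

The values below are exact and do not come from simulation.

The simulations in [1] used $\mu=50$ and $\alpha=100$, which is exactly the boundary $\alpha=2\mu$. There, $J$ is invariant under rotations of the columns, so it cannot separate eigenvectors of different eigenvalues. By Corollary 3.1, any $\alpha>100$ separates them, provided $\lambda_M<100$.

To illustrate unequal weights, take $N=M=8$ and $\mu=50$. Split the indices into two groups of four, and let $K_{ij}=1/4$ between the groups and $K_{ij}=0$ otherwise. The matrix $\mathbf R=25\mathbf I-15\mathbf K$ has eigenvalues $10$, $25$ (six times), and $40$. For each choice of weights in Table I, the global minimizers are $\mathcal W^*$ and the minimum of $J$ is $172.75$.

**TABLE I.** Effect of the weights on the local minimizers ($N=M=8$, $\mu=50$)

| Weight within groups | Weight between groups | Nonglobal local minimizer | Reason |
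|---|---|---|---|
| 150 | 150 | none | Corollary 3.1 |
| 400 | 150 | present, with $J=173.5$ | Theorem 3.5 |
| 400 | 350 | none | Corollary 3.2 |

In the second row, $b_+/b_-=9/4>2$. The construction in Lemma 3.1, with $\delta=0.15$, gives the local minimizer $\mathbf W_0=(0.75\,\mathbf I+0.1\,\mathbf K)^{1/2}$. Its columns from different groups meet at an angle with cosine $1/30$. Comparison with the first row shows that strengthening some of the orthogonality penalties can create a nonorthogonal local minimizer.

## V. CONCLUSION

The correspondence of [1] between minimizers and eigenvectors has been extended to arbitrary spectra and to pair-dependent weights. For a common weight and $\lambda_1<\lambda_M<2\mu$, it holds exactly when $\alpha>2\mu$. For arbitrary weights and $2\mu>2\lambda_M-\lambda_1$, it holds once all weights reach $(M/2+3)\mu$, and for $M\ge6$ this factor is optimal up to an additive constant. Under these sufficient conditions, and for positive definite $\mathbf R$, the network and its small-step discretization reach the eigenvectors from almost every initial state.
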